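# Collective Overlap Characterizes Doubly Robust Causal Effect Estimation under Networked Interference with Arbitrarily Dependent Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of main, spillover and total effects are usually analyzed by assuming that treatments are independent or weakly dependent. Peer influence and shared shocks can violate this assumption. We determine what double robustness requires when the dependence is arbitrary. The answer involves only the probability that no unit of a set $B$ receives the target exposure. For every network, exposure mapping and fitted joint treatment law, a formula in these probabilities gives the structure-agnostic minimax risk up to one logarithmic factor, and this factor cannot be removed. In particular, the error $n^{-1/2}+r_1r_2$ is attainable if and only if the probabilities decay exponentially in $|B|$, a condition we call *collective overlap*. Here $r_1^2$ is the Kullback–Leibler error per unit of the treatment law, and $r_2$ is the root mean squared error of the outcome model. No mixing, sparsity or Markov property is needed.

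## 1. Introduction

In studies of vaccination, advertising and technology adoption, a unit responds both to its own treatment and to those of its neighbors. The ties that carry these spillovers also make the treatments dependent. People copy their friends' vaccination decisions, and one rumor can move a whole community.

A standard approach summarizes the neighbors' treatments by an exposure and adjusts with a generalized propensity score (Forastiere et al., 2021). Chen et al. (2024) point out that a model for this score must take a position on how neighboring treatments depend on each other. To guard against a wrong choice, they propose a targeted estimator whose error contains the product $r_1r_2$ of the two nuisance errors.

However, their rate calculation treats the units as an independent sample. Under strong dependence, the estimator can be inconsistent even with the true propensity score (Section 4.1). Other work assumes that dependence is local or decays with distance. This leaves a basic question open: for which treatment mechanisms does a doubly robust (DR) estimator exist at all?

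We answer it in three parts. 1. When is double robustness possible (Section 4)? 2. How can an estimator attain it whenever it is possible (Section 5)? 3. How fast does that estimator converge (Section 6)? Our contributions are the following.

- We determine the minimax risk for every network and every fitted treatment law, up to a logarithmic factor that is sharp. This yields a necessary and sufficient condition for double robustness.
- We show that this condition, which only bounds the chance of missing a set entirely, yields bounded nonnegative weights with two-sided concentration.
- We obtain the product rate under arbitrarily strong dependence, with both nuisances learned from the same network and no sample splitting.

## 2. Related Works

**Double robustness** for independent data goes back to Robins et al. (1994), and its targeted form to van der Laan and Rubin (2006). Balakrishnan et al. (2023) introduce the structure-agnostic framework, in which only the accuracy of the nuisance estimates is assumed. In that framework, Jin and Syrgkanis (2025) prove that the product rate is optimal for independent units. We replace the individual propensity score by a joint law.

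**Causal inference on a single network** has DR theory under local dependence (Ogburn et al., 2024) and under dependence that decays with distance (Leung and Loupos, 2022; Liu et al., 2025). The last of these weights by conditional propensity scores from a chain graph. These works give sufficient conditions for asymptotic normality. We seek an exact condition for the rate.

**Minimax theory for dependent designs** has concentrated on known designs. Chen, Valiant and Valiant (2020) approximate the best linear estimator under an arbitrary sampling law. Kandiros et al. (2026) bound the risk of the best network experiment. Closest to our work, Karwa and Airoldi (2026) derive lower bounds from the probability that a set of potential outcomes is jointly missing, and match them in particular settings. Our lower bound applies their two-point principle to a perturbed design. The new result is the upper bound: once the design may be misspecified, missing sets are essentially the only obstruction, for every design.

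## 3. Notations, Assumptions, Estimands

We condition throughout on the network and the covariates of its $n$ units. The treatment vector $T\in\{0,1\}^n$ has an arbitrary law $P$. Unit $i$ has neighbors $\mathcal N_i$ and exposure $Z_i=agg(T_{\mathcal N_i})$, for example the fraction of treated neighbors. Fix a level $(t,z)$ and let
$$S=\{i: T_i=t,\ Z_i=z\}.$$
We use only that $S$ is a function of $T$, so other exposure mappings and unit-specific levels are covered.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\xi$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Assumption 3.1 (Consistency and Neighborhood Interference).** The observed outcome is $Y_i=Y_i(T_i,Z_i)$.

**Assumption 3.2 (Joint Unconfoundedness).** $Y_i(t,z)=\mu_i+V_i$ for a fixed $\mu\in\mathbb R^n$, with $\mathbb E[V\mid T]=0$ and $\mathbb E[VV^\top\mid T]\preceq\sigma^2I$.

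Typically $\mu_i=\mu(t,z,x_i,x_{\mathcal N_i})$ is the outcome regression. If the potential outcomes are jointly independent of $T$ given the covariates, we may instead condition on them and take $\mu_i=Y_i(t,z)$ and $\sigma=0$. This allows arbitrary dependence among outcomes.

Our **goal** is to estimate the average dose-response at level $(t,z)$,
$$\psi=\frac1n\sum_{i=1}^n\mu_i .$$
Average main, spillover and total effects are differences of two such values.

The analyst has an outcome model $\hat\mu\in\mathbb R^n$ and a treatment model $Q$, which is any law on $\{0,1\}^n$. Both are fixed until Corollary 6.2. Their errors are
$$r_1^2=\frac{\mathrm{KL}(P\|Q)}n,\qquad r_2^2=\frac{\|\hat\mu-\mu\|^2}{n},\qquad r_\infty=\|\hat\mu-\mu\|_\infty .$$
For independent treatments with probabilities bounded away from 0 and 1, $r_1$ has the order of the usual root mean squared propensity error. In general it also measures errors in the dependence.

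**Definition 3.3 (Minimax Risk).**
$$\mathfrak R(Q,K,r)=\inf_{\hat\psi}\ \sup\Big\{\mathbb E_P(\hat\psi-\psi)^2:\ \mathrm{KL}(P\|Q)\le K,\ r_2\le r,\ \sigma=0\Big\}.$$
The infimum is over all functions of $(T,Y)$, which may use $Q,\hat\mu,K$ and $r$. Potential outcomes at other levels are unrestricted.

## 4. When Is Double Robustness Possible under Dependence?

### 4.1 Overlap for Single Units Is Not Enough

Let $g_i=P(i\in S)$ be the generalized propensity score. At a fixed level, the targeted estimator is $n^{-1}\sum_i(\hat\mu_i+\hat\epsilon/g_i)$, where $\hat\epsilon$ is the least squares coefficient of $Y_i-\hat\mu_i$ on $1/g_i$ over $S$.

It can fail even without spillovers, when $S=\{i:T_i=1\}$. Let half of the units have $\mu_i=1$ and half have $\mu_i=-1$, so that $\psi=0$. Draw one hidden fair sign $\omega$, and then treat the units independently with probabilities $1/2+\omega\mu_i/4$. Every $g_i$ equals $1/2$. With these exact scores and $\hat\mu=0$, the estimator converges to $\omega/2$.

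We will see that a DR estimator nevertheless exists for this mechanism. By contrast, none exists if one fair coin decides whether everyone or no one is treated, although again $g_i=1/2$. The propensity score cannot tell these two cases apart.

### 4.2 Collective Overlap

For $B\subseteq[n]$, put
$$v(B)=-\log Q(S\cap B=\emptyset)\in[0,\infty].$$

**Definition 4.1 (Collective Overlap).** Let $\kappa\ge0$ and $0<\eta\le1$. The law $Q$ has $(\kappa,\eta)$-*collective overlap* if
$$Q(S\cap B=\emptyset)\le e^{\kappa-\eta|B|}\qquad\text{for all }B\subseteq[n].$$

For independent exposures and $\kappa=0$, this is ordinary strict overlap. For a general $Q$ and $K>0$, define
$$\eta_K=\min_{B\ne\emptyset}\frac{K+v(B)}{|B|},\qquad \Delta(K)=\frac K{n\eta_K}=\max_{B}\ \frac{|B|}n\cdot\frac K{K+v(B)} .$$

**Theorem 4.2 (Minimax Risk).** *Take any network, exposure mapping and law $Q$, and let $K\ge1$ and $r>0$. If $\eta_K\le1$, then with $\ell_K=\log(e/\eta_K)$,*
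$$r^2\Delta(K)\ \le\ \mathfrak R(Q,K,r)\ \le\ Cr^2\Delta(\ell_KK)\ \le\ C\ell_K\,r^2\Delta(K).$$
*If $\eta_K>1$, then $r^2\Delta(K)\le\mathfrak R(Q,K,r)\le Cr^2K/n$.*

With $K=nr_1^2$ and $r=r_2$, the lower bound reads $r_1^2r_2^2/\eta_K$. Thus $n\eta_K$ is the effective sample size of the network and its treatment mechanism. The logarithm stays bounded when $\eta_K$ is bounded below, which gives an exact characterization.

**Corollary 4.3 (Characterization of Double Robustness).** *Consider any sequence of networks and laws $Q_n$.*

1. *There exist a constant $D$ and estimators with*
$$\mathbb E_P(\hat\psi-\psi)^2\le D\Big(r_1^2r_2^2+\frac{r_2^2+\sigma^2}n\Big)\quad\text{for all }n,P,\mu,\sigma$$
*if and only if, for some $\eta>0$, every $Q_n$ has $(1,\eta)$-collective overlap.*
2. *We have $\mathfrak R(Q_n,K_n,1)\to0$ for every sequence $K_n=o(n)$ if and only if*
$$\liminf_{n\to\infty}\ \frac1n\min_{|B|\ge\delta n}v(B)>0\quad\text{for every }\delta\in(0,1].$$

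Part 1 concerns the product rate. Part 2 says exactly when a consistent treatment model can rescue a wrong outcome model.

**Proposition 4.4.** *The logarithm in Theorem 4.2 cannot be removed. There are laws with $\ell_1\asymp\log n$ and $\Delta(1)\asymp1/\log n$ for which $\mathfrak R(Q,1,1)\ge c$.*

## 5. How to Design DR Estimators under Arbitrary Dependence?

Suppose $Q$ has $(\kappa,\eta)$-collective overlap, and put
$$\ell=\log(e/\eta),\qquad L=\ell/\eta .$$
Every law qualifies with $\kappa=1$ and $\eta=\min(\eta_1,1)$.

We let the weight of a unit depend on the entire exposed set. Let $\mathcal W$ consist of all rules $S\mapsto w(S)\in[0,C_0/\eta]^n$ with $w_i(S)=0$ for $i\notin S$. Here $C_0$ is the absolute constant of Lemma G.1. We choose the rule by minimizing the convex loss
$$\mathcal L(w)=\sup_{a\in[-1,1]^n}\ \log\mathbb E_Q\exp\Big(\frac{\langle a,\mathbf 1-w(S)\rangle}{C_0L}-\frac{\|a\|^2}L\Big).$$
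The vector $a$ stands for a possible error of the outcome model, and $\langle a,\mathbf 1-w\rangle$ is the part of that error which weighting fails to correct.

**Theorem 5.1 (Balancing Weights).** *A minimizer $w\in\mathcal W$ satisfies $\mathcal L(w)\le2+\kappa/\ell$. Consequently, for each $a\in\mathbb R^n$ and $x\ge0$, with $Q$-probability at least $1-e^{-x}$,*
$$|\langle a,w-\mathbf 1\rangle|\le4C_0\Big(\|a\|\sqrt{y/\eta}+\|a\|_\infty\,y/\eta\Big),\qquad y=\kappa+\ell(1+x).\tag{1}$$

For $\kappa\le1$, this has the form of Bernstein's inequality for an independent sample drawn at rate $\eta/\ell$. Yet collective overlap requires no decay of correlations, and $|S|/n$ need not concentrate.

We rescale to $\bar w=w\cdot n/\max(n,\|w\|_1)$ and define
$$\hat\psi=\frac1n\sum_{i=1}^n\hat\mu_i+\frac1n\sum_{i\in S}\bar w_i\,(Y_i-\hat\mu_i).\tag{2}$$
This estimator does not use $r_1$, $r_2$ or $\sigma$.

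## 6. Analysis of the Estimator

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, if $Q$ has $(\kappa,\eta)$-collective overlap, then for every $P$ the estimator (2) satisfies*
$$\mathbb E_P(\hat\psi-\psi)^2\le\frac C{n\eta}\Big[\sigma^2+\min\Big(r_\infty^2,\frac{r_2^2}\eta\Big)\big(\kappa+\ell+\ell\,nr_1^2\big)\Big].$$
*The second term is zero when $\hat\mu=\mu$, even if $r_1=\infty$.*

For fixed $\kappa,\eta,\sigma$ and bounded $r_2$, the error is $O_p(n^{-1/2}+r_1r_2)$. It is $O_p(n^{-1/2})$ if either model is correct.

The next result lets the same network train both nuisances. For a bounded nonrandom class $\mathcal U\subset\mathbb R^n$ of outcome models, let $\mathcal G_n=n^{-1}\mathbb E\sup_{\mu'\in\mathcal U}|\langle\xi,\mu'\rangle|$ be its Gaussian complexity.

**Corollary 6.2.** *Keep $\kappa,\eta,\sigma$ fixed as $n\to\infty$.*

1. *Let $Q=\sum_\theta p_\theta Q_\theta$ be a countable mixture of laws with $(\kappa,\eta)$-collective overlap. Then $Q$ has the same property, and*
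$$nr_1^2\le\inf_\theta\big\{\mathrm{KL}(P\|Q_\theta)+\log(1/p_\theta)\big\}.$$
*Let $\hat\mu\in\mathcal U$ be any function of the data with $\|\hat\mu-\mu\|/\sqrt n=O_p(r_2)$, for a nonrandom sequence $r_2\le1$. Then (2) satisfies*
$$\hat\psi-\psi=O_p(n^{-1/2}+\mathcal G_n+r_1r_2).$$
2. *Suppose the unknown law $P$ has $(\kappa,\eta)$-collective overlap and $\mu\in\mathcal U$. Let $\tilde w$ minimize $\sup_{\mu'\in\mathcal U}|\langle\mu',w-\mathbf 1\rangle|$ over vectors $w\in[0,C_0/\eta]^n$ supported on $S$. Then*
$$\frac1n\sum_{i\in S}\tilde w_iY_i-\psi=O_p(n^{-1/2}+\mathcal G_n).$$

Part 1 does not require $\theta$ to be estimable. Part 2 concerns a balancing estimator of a familiar type (Hirshberg and Wager, 2021), which needs no treatment model. For the unit ball of a bounded kernel, it is a quadratic program and $\mathcal G_n=O(n^{-1/2})$.

## 7. Examples

**Independent units and clusters.** If $M$ equal clusters are exposed independently with probability $1/2$, then $\Delta(K)=K/(K+M\log2)$. Taking $M=n$ recovers the classical product rate.

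**A shared shock.** The first mechanism of Section 4.1 misses $B$ with probability at most $(3/4)^{|B|}$. With $Q$ equal to this law, (2) is root-$n$ consistent. The all-or-none mechanism has $v([n])=\log2$, so its minimax risk does not vanish.

**Peer influence of any strength.** Suppose all degrees are at most $d$, every unit can attain $(t,z)$, and $\varepsilon\le Q(T_i=1\mid T_{-i})\le1-\varepsilon$. Any set $B$ contains at least $|B|/(d^2+1)$ units with disjoint closed neighborhoods. Each is exposed with probability at least $\varepsilon^{d+1}$, given all treatments outside its closed neighborhood. So collective overlap holds with $\kappa=0$ and $\eta=\varepsilon^{d+1}/(d^2+1)$. This includes Ising models at and beyond a phase transition.

The same constants apply if each unit is independently forced into treatment with probability $\varepsilon$ and into control with probability $\varepsilon$, while the remaining units follow any rule at all.

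**Unbounded degrees.** Let the treatments be independent and nondegenerate, and let $(t,z)=(1,1)$. Put $\Gamma_{ij}=Q(i,j\in S)/\{Q(i\in S)Q(j\in S)\}$ when the closed neighborhoods of $i$ and $j$ meet, and $\Gamma_{ij}=0$ otherwise. Apply Janson's (1990) inequality with the event $\{i\in S\}$ repeated in proportion to $1/Q(i\in S)$. This gives
$$v(B)\ge\frac{|B|^2}{2\sum_{i,j\in B}\Gamma_{ij}}\ge\frac{|B|}{2\lambda},$$
where $\lambda$ is the largest eigenvalue of $\Gamma$. Hence $\mathfrak R(Q,K,r)\le Cr^2K\lambda\log(e\lambda)/n$.

## 8. Conclusion

Double robustness on a network does not require weakly dependent treatments. It requires exactly that a large set of units be exponentially unlikely to miss the exposure altogether, and these probabilities determine the minimax risk up to a sharp logarithm.

Two questions remain open. The convex program of Section 5 has exponential size, and we do not give an efficient algorithm for it. Our results also concern rates, and do not provide an efficient variance or a limiting distribution.

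## A. Additional Notations and Cited Results

For a vector $f$, let $f^+$ be its positive part and $f^*_m$ its $m$-th largest entry. We use five known results.

**(F1) Gibbs variational formula.** On a finite space, $\log\mathbb E_\pi e^F=\max_\rho\{\mathbb E_\rho F-\mathrm{KL}(\rho\|\pi)\}$.

**(F2) Minimax theorem** (Fan, 1953). Suppose a real function is continuous and convex in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Then the minimum over the first commutes with the supremum over the second.

**(F3) Majorizing measure theorem** (Talagrand, 2014, Theorem 2.4.1). For every nonempty bounded $\mathcal F\subset\mathbb R^n$ there are sets $\mathcal F_j$ with $1\le|\mathcal F_j|\le2^{2^j}$ such that
$$\sup_{f\in\mathcal F}\sum_{j\ge0}2^{j/2}\operatorname{dist}(f,\mathcal F_j)\le C\,\mathbb E\sup_{f\in\mathcal F}\langle\xi,f\rangle .$$

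**(F4) Sub-Gaussian comparison** (Vershynin, 2018, Sections 8.5–8.6). Suppose $\Pr(|\langle a,X\rangle|>D\|a\|\sqrt{1+x})\le e^{-x}$ for all $a$ and all $x\ge0$. Then, for bounded $\mathcal A$, with probability at least $1-e^{-x}$,
$$\sup_{a\in\mathcal A}|\langle a,X\rangle|\le CD\Big(\mathbb E\sup_{a\in\mathcal A}|\langle a,\xi\rangle|+\sqrt{1+x}\,\sup_{a\in\mathcal A}\|a\|\Big).$$

**(F5) Forbidden intersections** (Frankl and Rödl, 1987, Theorem 1.4). Let $k$ be a multiple of 8. If $\mathcal A,\mathcal B\subseteq2^{[k]}$ and no pair in $\mathcal A\times\mathcal B$ has intersection size $k/8$, then $|\mathcal A||\mathcal B|\le4^ke^{-ck}$.

**Lemma A.1.** *Let $\beta>0$. If $Q(F(T)>\alpha+\beta x)\le e^{-x}$ for all $x\ge0$, then $\mathbb E_PF\le\alpha+2\beta(1+\mathrm{KL}(P\|Q))$.*

*Proof.* The tail bound gives $\mathbb E_Qe^{(F-\alpha)/(2\beta)}\le2$. Apply (F1). ∎

Lemma G.1 is the core of the argument. It implies Theorem 5.1, which implies all the upper bounds.

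## B. Proof of Theorem 4.2

**Lower bound.** Fix a nonempty $B$ with $v(B)<\infty$. Put $\alpha=K/(K+v(B))$ and
$$P=(1-\alpha)Q+\alpha\,Q(\,\cdot\mid S\cap B=\emptyset).$$
By convexity, $\mathrm{KL}(P\|Q)\le\alpha v(B)\le K$.

Take $\mu=\hat\mu\pm r\sqrt{n/|B|}\,\mathbf 1_B$, and set all other potential outcomes to zero. The two values of $\psi$ differ by $2r\sqrt{|B|/n}$. The data coincide on $\{S\cap B=\emptyset\}$, which has $P$-probability at least $\alpha$. Hence one of the two risks is at least $\alpha r^2|B|/n$. Maximizing over $B$ gives $r^2\Delta(K)$.

**Upper bound.** We first show that $(\kappa,\eta)$-collective overlap implies
$$\mathfrak R(Q,K,r)\le Cr^2\,\frac{\kappa+\ell K}{n\eta}.\tag{3}$$
We combine confidence intervals as in Devroye et al. (2016).

Let $a=\mu-\hat\mu$, which is observed on $S$ because $\sigma=0$. For integers $k\ge1$, put $y_k=\kappa+\ell(1+k)$ and $\tau_k=r\sqrt{n\eta/y_k}$. Let $a^{(k)}$ be $a$ with its entries clipped to $[-\tau_k,\tau_k]$, and set
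$$\hat\psi_k=n^{-1}\big(\langle\hat\mu,\mathbf 1\rangle+\langle a^{(k)},w\rangle\big).$$
We have $\|a-a^{(k)}\|_1\le\|a\|^2/\tau_k\le r\sqrt{ny_k/\eta}$. By (1) applied to $a^{(k)}$, with $Q$-probability at least $1-e^{-k}$,
$$\psi\in I_k:=[\hat\psi_k-\delta_k,\hat\psi_k+\delta_k],\qquad\delta_k=(8C_0+1)\,r\sqrt{y_k/(n\eta)} .$$

Let $k^*$ be the least $k$ with $\psi\in\bigcap_{k'\ge k}I_{k'}$. It is always finite, since the $\hat\psi_k$ are bounded and $\delta_k\to\infty$. Our estimate is the midpoint of $\bigcap_{k'\ge k}I_{k'}$ for the least $k$ that makes this set nonempty. Both the estimate and $\psi$ lie in $I_{k^*}$, so the squared error is at most $4\delta_{k^*}^2$.

A union bound gives $Q(k^*>k)\le e^{1-k}$ for integers $k\ge1$, and so $Q(k^*>2+x)\le e^{-x}$. Lemma A.1 gives $\mathbb E_Pk^*\le4+2K$. This proves (3).

If $\eta_K\le1$, take $\kappa=\ell_KK$ and $\eta=\eta_\kappa$. Then $\eta_K\le\eta\le\ell_K\eta_K\le1$, and hence $\ell\le\ell_K$. So (3) gives $\mathfrak R\le Cr^2\Delta(\kappa)$, and $\Delta(\kappa)\le\ell_K\Delta(K)$. If $\eta_K>1$, take $(\kappa,\eta)=(K,1)$. ∎

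## C. Proof of Corollary 4.3

*Part 1.* Sufficiency is Theorem 6.1. Conversely, the stated bound gives $\mathfrak R(Q_n,1,1)\le2D/n$. Theorem 4.2 then forces $\eta_1\ge1/(2D)$.

*Part 2.* Assume the condition on $v$. Since $\mathfrak R$ is nondecreasing in $K$, we may take $1\le K_n=o(n)$. Put $K_n'=K_n\log(en/K_n)$, which is also $o(n)$. Since $\eta_K\ge K/n$ and $\Delta$ is nondecreasing, Theorem 4.2 gives
$$\mathfrak R(Q_n,K_n,1)\le C\big(\Delta(K_n')+K_n/n\big).$$
Treating sets smaller and larger than $\delta n$ separately gives $\Delta(K_n')\le\delta+o(1)$ for every $\delta$.

If the condition fails, then along a subsequence there are sets with $|B_n|\ge\delta n$ and $v(B_n)=o(n)$. For $K_n=1+v(B_n)$, the risk is at least $\delta/2$. ∎

## D. Proof of Proposition 4.4

Let $k$ be a large multiple of 8. The units are the $n=2^k$ subsets $i\subseteq[k]$, and there are no edges. Draw $U\subseteq[k]$ uniformly, treat unit $i$ exactly when $|i\cap U|=k/8$, and let $S$ be the treated set.

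By (F5), $v(B)\ge ck-\log(n/|B|)$. Considering $|B|\ge n/k$ and $|B|<n/k$ separately gives $n\eta_1\ge c'k$ for an absolute $c'>0$. The event $U=\emptyset$ gives $n\eta_1\le1+k\log2$. Hence $\Delta(1)\asymp1/k$ and $\ell_1\asymp k$.

Take $\hat\mu=0$, and let $\hat\psi$ have worst-case risk $R$ at $K=r=1$. For any $P$ with finite divergence from $Q$, the mixture with $Q$ that gives $P$ the weight $1/(1+\mathrm{KL}(P\|Q))$ has divergence at most 1. So the risk under $P$ is at most $R(1+\mathrm{KL}(P\|Q))$.

Let $\xi\in\mathbb R^k$ be independent of $U$, put $\xi'=\xi+\mathbf 1_U/\sqrt k$, and define
$$\mu_i=\tanh\Big(\frac{\langle\xi,\mathbf 1_i\rangle}{\sqrt k}+\frac18\Big),\qquad\mu_i'=\tanh\Big(\frac{\langle\xi',\mathbf 1_i\rangle}{\sqrt k}\Big).$$
Set the control outcomes to zero. The vectors $\mu$ and $\mu'$ agree on $S$, so they produce the same data. Call their averages $\psi$ and $\psi'$.

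Given $\xi$, the treatment law is $Q$, so $\mathbb E(\hat\psi-\psi)^2\le R$. Given $\xi'$, the treatment law $P_{\xi'}$ satisfies
$$\mathbb E\,\mathrm{KL}(P_{\xi'}\|Q)\le I(U;\xi')\le\mathbb E\|\mathbf 1_U\|^2/(2k)\le1/2 ,$$
where $I$ is mutual information. Thus $\mathbb E(\hat\psi-\psi')^2\le3R/2$, and $\mathbb E\psi'-\mathbb E\psi\le3\sqrt R$.

For a uniformly chosen unit $i$, the ratio $|i\cap U|/k$ tends to $1/4$ in probability, and $\langle\xi,\mathbf 1_i\rangle/\sqrt k$ tends in law to $N\sim\mathcal N(0,1/2)$. Therefore
$$\mathbb E\psi'-\mathbb E\psi\to\mathbb E\tanh(N+1/4)-\mathbb E\tanh(N+1/8)>0,$$
and $R\ge c$. ∎

## E. Proof of Theorem 5.1

Write $F(w,a)=\langle a,\mathbf 1-w\rangle/(C_0L)-\|a\|^2/L$. The set $\mathcal W$ is compact and convex, so (F2) gives
$$\min_{w\in\mathcal W}e^{\mathcal L(w)}=\sup_\pi\ \mathbb E_Q\ \min_{w(S)}\ \mathbb E_{a\sim\pi}\,e^{F(w(S),a)},$$
where $\pi$ ranges over finitely supported laws on $[-1,1]^n$.

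Fix $\pi$ and $S$, and write $f=\mathbb E_\rho a$. By (F1) and (F2),
$$\min_{w(S)}\log\mathbb E_\pi e^F=\max_\rho\Big\{\frac{\sum_if_i-\frac{C_0}\eta\sum_{i\in S}f_i^+}{C_0L}-\frac{\mathbb E_\rho\|a\|^2}L-\mathrm{KL}(\rho\|\pi)\Big\}.\tag{4}$$

Let $u^*(S)$ be the largest integer $u\ge1$ at which the conclusion of Lemma G.1 fails for $S$, or 0 if there is none. It is finite, because the conclusion is trivial for $u\ge n$. For a given $\rho$, apply that conclusion with
$$u=1+\big\lfloor\max\{u^*,\ \mathrm{KL}(\rho\|\pi),\ \mathbb E_\rho\|a\|^2/L\}\big\rfloor .$$
The first fraction in (4) is then at most $u$. So (4) is at most $1+u^*$.

Since $\ell\ge1$, for $u\ge1$ we have
$$Q(u^*=u)\le\min(1,e^{\kappa-2\ell u})\le e^{\kappa/\ell-2u}.$$
Hence $\mathbb E_Qe^{1+u^*}\le2e^{1+\kappa/\ell}$, which gives $\mathcal L(w)\le2+\kappa/\ell$.

For (1), let $a\ne0$ and $0<\lambda\le1/\|a\|_\infty$. Apply Markov's inequality to $e^{F(w,\lambda a)}$ and $e^{F(w,-\lambda a)}$. With probability at least $1-e^{-x}$,
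$$|\langle a,w-\mathbf 1\rangle|\le C_0\Big(\lambda\|a\|^2+\frac{3y}{\eta\lambda}\Big).$$
Take $\lambda=\min\{1/\|a\|_\infty,\ \sqrt{y/\eta}/\|a\|\}$. ∎

## F. Proofs of Theorem 6.1 and Corollary 6.2

**Theorem 6.1.** With $a=\mu-\hat\mu$,
$$n(\hat\psi-\psi)=\langle a,\bar w-\mathbf 1\rangle+\langle\bar w,V\rangle .$$
Since $\|\bar w\|^2\le\|\bar w\|_1\|\bar w\|_\infty\le C_0n/\eta$, the last term has second moment at most $C_0\sigma^2n/\eta$.

Write $\bar w=\gamma w$ and $\bar a=n^{-1}\sum_ia_i$. Then
$$\langle a,\bar w-\mathbf 1\rangle=\gamma\langle a,w-\mathbf 1\rangle-(1-\gamma)n\bar a,\qquad 0\le(1-\gamma)n\le|\langle\mathbf 1,w-\mathbf 1\rangle|.$$
Therefore
$$|\langle a,\bar w-\mathbf 1\rangle|\le|\langle a,w-\mathbf 1\rangle|+|\langle\bar a\mathbf 1,w-\mathbf 1\rangle| .$$
Both norms of $\bar a\mathbf 1$ are at most those of $a$. By a union bound, (1) holds for $\bar w$ with a larger constant. We draw two consequences, each valid with $Q$-probability at least $1-e^{-x}$.

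First, $|\langle a,\bar w-\mathbf 1\rangle|\le2n\|a\|_\infty$ always holds. Together with (1) and $\min(n,y/\eta)\le\sqrt{ny/\eta}$, this gives
$$\langle a,\bar w-\mathbf 1\rangle^2\le Cn\|a\|_\infty^2\,y/\eta.\tag{5}$$

Second, the entries of $a$ larger than $\|a\|/\sqrt y$ in absolute value have $\ell_1$ norm at most $\|a\|\sqrt y$. Bound their contribution using $\|\bar w-\mathbf 1\|_\infty\le C_0/\eta$, and apply (1) to the remaining entries. This gives
$$\langle a,\bar w-\mathbf 1\rangle^2\le C\|a\|^2\,y/\eta^2.\tag{6}$$
Apply Lemma A.1 to (5) and to (6). ∎

**Corollary 6.2.** Constants may now depend on $\kappa$ and $\eta$.

*Part 1.* Collective overlap is a family of linear inequalities in $Q$, so mixtures preserve it. The bound on $r_1$ follows from $Q\ge p_\theta Q_\theta$.

By (6), the vector $\bar w-\mathbf 1$ satisfies the hypothesis of (F4) under $Q$. For a constant $D$, let
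$$\mathcal A=\{\mu-\mu':\ \mu'\in\mathcal U,\ \|\mu-\mu'\|\le Dr_2\sqrt n\}.$$
Comparing with one fixed element of $\mathcal A$ gives $\mathbb E\sup_{\mathcal A}|\langle a,\xi\rangle|\le2n\mathcal G_n+Dr_2\sqrt n$. By (F4) and Lemma A.1,
$$\mathbb E_P\sup_{a\in\mathcal A}\langle a,\bar w-\mathbf 1\rangle^2\le C\big(n^2\mathcal G_n^2+D^2r_2^2\,n(1+nr_1^2)\big).$$
For large $D$ and $n$, the vector $\mu-\hat\mu$ lies in $\mathcal A$ with probability arbitrarily close to one. The term $\langle\bar w,V\rangle$ does not involve $\hat\mu$, so its bound is unchanged.

*Part 2.* The vector $\bar w$ built from $Q=P$ is feasible. Also $\sup_{\mathcal U}\|\mu'\|\le Cn\mathcal G_n$. So (F4) gives
$$|\langle\mu,\tilde w-\mathbf 1\rangle|\le\sup_{\mu'\in\mathcal U}|\langle\mu',\bar w-\mathbf 1\rangle|=O_p(n\mathcal G_n).$$
Finally, $\mathbb E\langle\tilde w,V\rangle^2\le C\sigma^2n$. ∎

## G. The Exposed Set Detects Every Simple Mean Vector

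Collective overlap controls sets that are fixed in advance, whereas the law $\rho$ in (4) is chosen after seeing $S$. The following lemma bridges this gap.

**Lemma G.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $Q$ have $(\kappa,\eta)$-collective overlap, let $\pi$ be a finitely supported law on $[-1,1]^n$, and let $u\ge1$ be an integer. Put*
$$\mathcal R=\{\rho:\ \mathrm{KL}(\rho\|\pi)\le u,\ \mathbb E_\rho\|a\|^2\le Lu\}.$$
*With $Q$-probability at least $1-e^{\kappa-2\ell u}$, simultaneously for all $\rho\in\mathcal R$, the vector $f=\mathbb E_\rho a$ satisfies*
$$\sum_{i=1}^nf_i^+\le\frac{C_0}\eta\sum_{i\in S}f_i^++C_0Lu .$$

We build a short list of sets that $S$ hits many times. If $f$ is large on many units but on few exposed ones, the list supplies multiplicative updates that move $\pi$ toward $\rho$. Their total progress cannot exceed $\mathrm{KL}(\rho\|\pi)$. The potential is the usual one for multiplicative weights (Arora et al., 2012). Counting short records of an algorithm is an idea from the container method (Balogh et al., 2015; Saxton and Thomason, 2015).

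*Proof.* We may assume that $\mathcal R$ is nonempty.

**Step 1. A fixed set is hit many times.** We thin at random, as in Impagliazzo and Kabanets (2010). Let $B'$ keep each element of $B$ independently with probability $1/2$. Then
$$\mathbb E_Q2^{-|S\cap B|}=\Pr(S\cap B'=\emptyset)\le e^\kappa\Big(\frac{1+e^{-\eta}}2\Big)^{|B|}\le e^{\kappa-\eta|B|/4}.$$
Markov's inequality gives
$$Q\big(|S\cap B|\le\eta|B|/8\big)\le e^{\kappa-\eta|B|/8}.\tag{7}$$

**Step 2. Nets for the mean vectors.** Let $\mathcal F=\{\mathbb E_\rho a:\rho\in\mathcal R\}$. By (F1), for $\lambda>0$,
$$\lambda\sup_{f\in\mathcal F}\langle\xi,f\rangle\le u+\frac{\lambda^2Lu}2+\log\mathbb E_\pi e^{\lambda\langle\xi,a\rangle-\lambda^2\|a\|^2/2}.$$
The last term has nonpositive expectation, by Jensen's inequality. Taking $\lambda=L^{-1/2}$ and applying (F3), we obtain sets $\mathcal F_j$ with $|\mathcal F_j|\le2^{2^j}$ and
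$$\sum_j2^{j/2}\operatorname{dist}(f,\mathcal F_j)\le Cu\sqrt L\qquad\text{for all }f\in\mathcal F.\tag{8}$$

**Step 3. The list of sets.** Let $A\ge8$ be an absolute constant, chosen below, and let $b=\lceil A/\eta\rceil$. Let $j_0$ be the least integer $j\ge1$ with $2^j\ge\ell u$. Put
$$m_j=b2^j,\qquad J_j=\lceil2^j/\ell\rceil .$$
A *scale* is an integer $j\ge j_0$ with $4m_j\le n$. For $j\ge j_0$ we have
$$m_{j_0}\le4ALu,\qquad m_j\le2ALJ_j,\qquad J_j\le2^{j+1}/\ell.\tag{9}$$

For $f'\in\mathcal F_j$, let $W_j(f')$ contain the indices of its $3m_j$ largest entries, with ties broken by index. Define the *factors*
$$\phi_i^-(a)=e^{-a_i/5},\qquad\phi_i^+(a)=e^{(a_i-a_i^2)/5}.$$
The inequality $e^s\le1+s+s^2$ for $|s|\le1$ shows that $\phi_i^-+\phi_i^+\le2$ on $[-1,1]^n$. Hence, for every law $\nu$ on this cube,
$$\mathbb E_\nu\phi_i^-\cdot\mathbb E_\nu\phi_i^+\le1.\tag{10}$$

A *record* at scale $j$ consists of a point $f'\in\mathcal F_j$ and a multiset of at most $J_j$ factors $\phi_i^\pm$ with $i\in W_j(f')$. By (9) and $\log L\le2\ell$, the number of records is at most
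$$2^{2^j}\binom{6m_j+J_j}{J_j}\le2^{2^j}(13eAL)^{J_j}\le\exp(C2^j\log A).$$

Choose one record at each of the scales $j_0,\dots,j$, and a number $h\in\{1,1/2,1/4,\dots,4^{-j}\}$. Let $\nu$ be the law proportional to $\pi$ times all the recorded factors, and let $f'$ be the point recorded at scale $j$. These choices determine the set
$$B=\{i\in W_j(f'):\ \mathbb E_\nu\phi_i^-\le e^{-2h/5}\}.\tag{11}$$
Let $\mathcal B_j$ be the family of all such sets that have at least $m_j$ elements. It does not depend on $S$ or $\rho$. Multiplying the counts over scales gives $|\mathcal B_j|\le\exp(C'2^j\log A)$ for an absolute constant $C'$.

Fix $A$ so that $A/8\ge C'\log A+3$, and note that $\eta m_j/8\ge A2^j/8\ge2^j$. By (7) and a union bound, the event
$$|S\cap B|\ge2^j\quad\text{for every scale }j\text{ and every }B\in\mathcal B_j\tag{12}$$
fails with probability at most $\sum_{j\ge j_0}e^{\kappa-3\cdot2^j}\le e^{\kappa-2\ell u}$.

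From now on, fix an $S$ satisfying (12), a law $\rho\in\mathcal R$, and $f=\mathbb E_\rho a$.

**Step 4. Easy scales.** If $f^*_{4m_j}>0$, let $h_j$ be the power of two with $8h_j\le f^*_{4m_j}<16h_j$. Otherwise let $h_j=0$. Grouping the entries of $f$ by rank gives
$$\sum_if_i^+\le4m_{j_0}+64\sum_jm_jh_j.\tag{13}$$
The same grouping shows that $\sum_{j\ge1}q2^js^*_{q2^j}\le2\|s\|_1$ for every nonnegative vector $s$ and integer $q\ge1$.

Call a scale *easy* if it has one of the four properties below. In each case we bound the sum of $m_jh_j$ over the scales with that property.

- **(a)** $h_j<4^{-j}$. The sum is at most $b\le2AL$.
- **(b)** $\operatorname{dist}(f,\mathcal F_j)>2h_j\sqrt{m_j}$. By (8), the sum is at most $Cu\sqrt{bL}\le CLu$.
- **(c)** At least $m_j$ indices have $\mathbb E_\rho a_i^2>h_j$. The sum is at most $2\mathbb E_\rho\|a\|^2\le2Lu$.
- **(d)** At least $2^j$ indices $i\in S$ have $f_i>h_j$. The sum is at most $2b\sum_{i\in S}f_i^+$.

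**Step 5. Hard scales.** Call the remaining scales *hard*. Let $j$ be hard, write $m=m_j$ and $h=h_j$, and let $f'\in\mathcal F_j$ be a point nearest to $f$.

Since (b) fails, at most $m$ indices have $|f_i-f_i'|>2h$. At least $4m$ entries of $f$ are at least $8h$, so at least $3m$ entries of $f'$ are at least $6h$. Thus $f_i'\ge6h$ throughout $W_j(f')$, and at least $2m$ indices of $W_j(f')$ have $f_i\ge4h$. Since (c) fails, at least $m$ of them satisfy
$$\mathbb E_\rho(a_i-a_i^2)\ge3h .$$
Call these indices *high*.

Start from $\nu=\pi$ and visit the scales in increasing order. At an easy scale, record any point of $\mathcal F_j$ and no factors. At a hard scale, record the nearest point $f'$ and perform $J_j$ updates. An update multiplies $\nu$ by a factor $\phi$, renormalizes, and adds $\phi$ to the record. It lowers $\mathrm{KL}(\rho\|\nu)$ by exactly
$$\mathbb E_\rho\log\phi-\log\mathbb E_\nu\phi .$$
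To choose the factor, form the set $B$ in (11) from the current $\nu$, $f'$ and $h$. There are two cases.

- *Some high index $i$ lies outside $B$.* By (10), $\mathbb E_\nu\phi_i^+\le e^{2h/5}$. The factor $\phi_i^+$ lowers the divergence by at least $3h/5-2h/5=h/5$.
- *Every high index lies in $B$.* Then $|B|\ge m$. Since (a) fails, $h$ is one of the allowed values, so $B\in\mathcal B_j$. By (12), $|S\cap B|\ge2^j$. Since (d) fails, some $i\in S\cap B$ has $f_i\le h$. The factor $\phi_i^-$ lowers the divergence by at least $-h/5+2h/5=h/5$.

So all the updates can be carried out. The divergence starts at no more than $u$ and never becomes negative. Therefore $\sum_{j\text{ hard}}J_jh_j\le5u$, and (9) gives
$$\sum_{j\text{ hard}}m_jh_j\le10ALu .$$

Insert this bound and those of Step 4 into (13). Since $m_{j_0}\le4ALu$ and $b\le2A/\eta$, the lemma follows for a large enough absolute constant $C_0$. ∎
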